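\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\md}{\mathrm{md}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Optimal Approximation of the Least Core of Truncated Submodular Games with Small Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a truncated submodular profit game, a coalition $S$ earns a monotone submodular profit $\sigma(S)$ if $\sigma(S)\ge\theta\sigma(V)$, and nothing otherwise. We study the least core when $\theta<1$ is fixed and the players are \emph{small}: every $\sigma(\{i\})$ is at most a sufficiently small constant fraction of $\sigma(V)$.

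We prove that one constant $\alpha^*(\theta)$ is the limit of approximation in three senses. An allocation with expected ratio $\alpha^*+\eps$ can be found in polynomial time with a value oracle. Any ratio below $\alpha^*$ needs exponentially many queries. Unless NP=RP, such a ratio is also out of reach in polynomial time when $\sigma$ is given by a circuit.

This holds, each time with its own constant, for the absolute least core and (when $\theta>0$) the relative least core, and for least-core values as well as allocations. For the absolute least core with no threshold, or with the threshold $|S|\ge\theta|V|$, the players need not be small. The main tool is a regularity lemma for submodular functions, which is a converse to the symmetry-gap method. The constants are given by a variational formula, and the algorithms use a finite table, depending on $\theta$ and $\eps$, whose existence we prove.
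\end{abstract}

\section{Introduction}
Influential users of a social network can sell their joint reach to advertisers. In the standard diffusion models, the reach $\sigma(S)$ of a group $S$ is monotone and submodular \cite{KKT}. If advertisers only deal with groups whose reach is at least $\eta$, then the profit of $S$ is $f(S)=\sigma(S)$ when $\sigma(S)\ge\eta$, and $f(S)=0$ otherwise. Chen, Shan, Sun and Zhang \cite{CSSZ} introduced these \emph{truncated submodular profit games} and asked how to divide the profit so that the group stays together.

They showed that a perfectly stable division exists only if some player has a veto or $\sigma$ is additive. In every other case one has to look for the least unstable division, and measuring its instability is NP-hard. The basic question is therefore how close to it an efficient algorithm can get. We answer this question for every fixed ratio $\eta/\sigma(V)<1$ in markets where each player is small.

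\textbf{Solution Concepts in Cooperative Games.}
Let $V=\{1,\dots,n\}$. An \emph{allocation} is a vector $x\ge0$ with $x(V)=f(V)$, where $x(S)=\sum_{i\in S}x_i$. The \emph{dissatisfaction} of $S$ is $f(S)-x(S)$. The core consists of the allocations under which no dissatisfaction is positive.

\begin{definition}[\cite{MPS,FK93}]
The \emph{absolute} and \emph{relative least-core values} are
\[
{\cal ALCV}=\min_x\max_S\,\bigl(f(S)-x(S)\bigr),\qquad
{\cal RLCV}=\min_x\max_{S:f(S)>0}\frac{f(S)-x(S)}{f(S)} .
\]
The minimizing allocations form the absolute and the relative \emph{least core}.
\end{definition}

Two directions are left open in \cite{CSSZ}: approximating ${\cal RLCV}$ in the presence of a threshold, and handling a threshold on the size of a coalition. We treat both, together with ${\cal ALCV}$.

\textbf{Contributions.}
Fix $\theta<1$ and one of the following variants: the absolute least core with $\eta=\theta\sigma(V)$, the relative least core with $\eta=\theta\sigma(V)>0$, or the absolute least core with the threshold $|S|\ge\theta n$. We define a finite constant $\alpha^*$ (Definition~\ref{def:gap}) and prove three statements.
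\begin{enumerate}
\item No ratio below $\alpha^*$ can be achieved with $2^{o(n)}$ value queries, whatever the running time and however small the players are (Theorem~\ref{thm:query}).
\item Unless NP=RP, no such ratio can be achieved in polynomial time from a circuit for $\sigma$ (Theorem~\ref{thm:circuit}).
\item For every $\eps>0$, a randomized polynomial-time oracle algorithm finds an allocation with expected ratio $\alpha^*+\eps$ (Theorem~\ref{thm:main}). In the first two variants it assumes $\sigma(\{i\})\le\delta\sigma(V)$ for all $i$, where $\delta=\Theta(\eps^3)$. In the third variant, which includes untruncated games, it assumes nothing about the players.
\end{enumerate}
The same statements hold for the least-core value, with a constant $\beta^*$ (Theorem~\ref{thm:value}).

The third statement is our main result. It rests on a regularity lemma that does not mention the least core (Theorem~\ref{thm:reg}). We repeatedly sort the players into types according to their marginal contributions to coalitions sampled type by type. For any fixed labelling of the players, most of these rounds reveal almost nothing about the labels. At such a round, the interaction between the labels can be reproduced in a submodular game that hides them from subexponentially many queries. Thus every obstacle to our algorithm yields a lower bound for all algorithms.

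We do not give closed forms for $\alpha^*$ and $\beta^*$. The algorithms run in time $Cn^{O(1)}$, where $C$ depends on $\theta$ and $\eps$ and is very large. They contain a finite table that we prove to exist but do not compute.

\textbf{Related Work.}
For truncated games, \cite{CSSZ} proves that ${\cal RLCV}$ is NP-hard and that ${\cal ALCV}$ is Unique-Games-hard to approximate within $1.139$. Its approximation bound for ${\cal ALCV}$ has error terms that depend on $\eta$. For untruncated games, Schulz and Uhan \cite{SU} obtain ratio $2$ for allocations and $3$ for the value. Their framework gives $2+\eps$ for the value when combined with \cite{BFNS}. Sampling approaches to the core are studied in \cite{BSV,Gemp}.

Our lower bounds follow the symmetry-gap method of Feige, Mirrokni and Vondr\'ak \cite{FMV} and Vondr\'ak \cite{Von}, and its transfer to circuits by Dobzinski and Vondr\'ak \cite{DV}. The logarithmic cutoff in Section~\ref{sec:reg} also comes from \cite{Von}. These works prove hardness from a gap instance; we are not aware of an earlier general converse. Our converse uses the energy increment argument of graph regularity \cite{Sze,FKan}. The form of the result, an algorithm proved optimal without evaluating its ratio, is modelled on Raghavendra's theorem for constraint satisfaction \cite{Rag}. Merging variables into boundedly many classes also appears in the rounding scheme of Raghavendra and Steurer \cite{RS}.

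\section{Model and Problems}\label{sec:model}
\subsection{Truncated Submodular Profit Games}
Throughout, $\sigma$ is monotone and submodular, $\sigma(\emptyset)=0$, and $W=\sigma(V)>0$. We fix $\theta\in[0,1)$ and one row of the following table, which specifies a \emph{scale} $s$ and a \emph{weight} $p$.
\begin{center}
\begin{tabular}{llll}
(A)&absolute, profit threshold&$s(S)=\sigma(S)/W$&$p(t)=1$\\
(R)&relative, profit threshold, $\theta>0$&$s(S)=\sigma(S)/W$&$p(t)=1/\max\{t,\theta\}$\\
(C)&absolute, size threshold&$s(S)=|S|/n$&$p(t)=1$
\end{tabular}
\end{center}
A coalition is \emph{successful} if $s(S)\ge\theta$. A real vector $x$ is \emph{efficient} if $x(V)=W$. For such a vector, put
\[
\md_\sigma(x)=\max_{S\text{ successful}}p(s(S))\bigl(\sigma(S)-x(S)\bigr).
\]
This function is convex, and it is nonnegative because $V$ is successful. Let $L(\sigma)$ be its minimum over allocations. Then $L(\sigma)={\cal ALCV}$ in (A) and (C), and $L(\sigma)=W\cdot{\cal RLCV}$ in (R). The game is \emph{$\delta$-small} if $s(\{i\})\le\delta$ for all $i$.

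\subsection{Computational Problems on the Least Core}
\noindent ALLOCATION with ratio $\alpha$: output an allocation $x$ with $\E\,\md_\sigma(x)\le\alpha L(\sigma)$.\\
VALUE with ratio $\beta$: output $v$ such that $v\le L(\sigma)\le\beta v$ with probability at least $2/3$.

\smallskip
Running time counts oracle calls and arithmetic operations. Unless stated otherwise, constants in $O(\cdot)$ depend only on $\theta$, and $\eps$ is sufficiently small in terms of $\theta$. We often use that $p(t)/p(t')\le1+O(|t-t'|)$.

\subsection{Continuum Games}
A function $H$ on $[0,1]^I$ is \emph{DR-submodular} if, for every $d\ge0$, the difference $H(u+d)-H(u)$ is nonincreasing in $u$. For $C^2$ functions this means that all second partial derivatives are nonpositive. A continuous DR-submodular function is concave along nonnegative directions. The property is preserved by sums and by affine substitutions with nonnegative coefficients. For nondecreasing $H$, it is also preserved by taking the minimum with a constant.

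A \emph{continuum game} is a continuous, nondecreasing, DR-submodular function $H$ with $H(0)=0<H(\one)$, together with a probability vector $\nu$ of \emph{sizes} on $I$. The scale of a point $u$ is $H(u)/H(\one)$ in (A) and (R), and $\nu\cdot u$ in (C). We define allocations, $\md_H$ and $L(H)$ as above, with points in place of coalitions and $H(u)-x\cdot u$ in place of $\sigma(S)-x(S)$.

For $I=V$ the sizes are always uniform. One example is the multilinear extension $F(u)=\E\,\sigma(R)$, where $R$ contains each $i$ independently with probability $u_i$. The next two lemmas are proved in Appendix~\ref{app:model}.

\begin{lemma}\label{lem:basic}
Let $H$ be a continuum game, let $x$ be efficient, and put $e(u)=H(u)-x\cdot u$.
\begin{enumerate}
\item[(a)] If $c,c'\ge0$ and $c+c'\le1$, then $e(c\one+c'u)\ge c'e(u)$. Moreover, $\max e\le\md_H(x)/(1-\theta)$.
\item[(b)] If $t\ge\theta$ and $|s(u)-t|\le\eps$, then $p(t)e(u)\le(1+O(\eps))\,\md_H(x)$.
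\item[(c)] Replacing $x$ by its positive part, rescaled to be efficient, does not increase $\md_H$. The same holds for $\md_\sigma$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:multi}
If $\sigma$ is $\eps^3$-small, then $\md_\sigma(x)\le\md_F(x)\le(1+O(\eps))\,\md_\sigma(x)$ for every efficient $x$.
\end{lemma}

\subsection{Sketches and Completions}
A sketch describes how a few types of players interact. A completion splits each type by hidden labels, which have no effect on coalitions that take nearly the same fraction of every label.

\begin{definition}
A \emph{sketch} with $K$ types is a $C^2$ continuum game $\Phi$ on $[0,1]^K$ with positive rational sizes $\nu_k$. A \emph{completion} of $\Phi$ with $r$ labels is a pair $(G,w)$ with the following properties.
\begin{itemize}
\item Each $w_k=(w_{k1},\dots,w_{kr})$ is a probability vector with positive dyadic entries.
\item $G$ is a $C^2$ continuum game on $[0,1]^{K\times r}$ with sizes $\nu_kw_{ka}$.
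\item Put $\bar z_k=\sum_aw_{ka}z_{ka}$. Then $G(z)=\Phi(\bar z)$ in some neighbourhood of the \emph{diagonal} $\{z: z_{ka}\text{ does not depend on }a\}$.
\end{itemize}
An allocation $y$ of $\Phi$ induces the allocation $y^w=(y_kw_{ka})_{k,a}$ of $G$.
\end{definition}

\begin{definition}\label{def:gap}
Let $\alpha^*$ be the infimum of all $\alpha\ge1$ such that every sketch has an allocation $y$ with
\[
\md_G(y^w)\le\alpha L(G)\quad\text{for all its completions }(G,w).
\]
Let $\beta^*$ be the infimum of all $\beta\ge1$ such that $L(G)\le\beta L(\Phi)$ for every sketch $\Phi$ and every completion $(G,w)$ of it.
\end{definition}

Summing an allocation of $G$ over the labels and restricting to the diagonal shows that $L(\Phi)\le L(G)$.

\begin{remark}
In variant (A) we have $\alpha^*\ge\max\{8/5,\,1/\sqrt{8(1-\theta)}\}$, so there is no approximation scheme. To see this, take $\Phi(v)=2v-v^2$, $w=(\frac12,\frac12)$ and $G(z)=\Phi(\bar z)+q(z_1-z_2)$. Here $q$ is $C^2$, vanishes near $0$, satisfies $|q''|\le\frac12$, and tends uniformly to $t|t|/4$. In the limit, with $d=\one-z$,
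\[
1-G(z)=d_1d_2\ \text{ if }d_1\le d_2,\qquad 1-G(z)=\tfrac12(d_1^2+d_2^2)\ \text{ otherwise}.
\]
The only induced allocation is $(\frac12,\frac12)$, and it leaves $z=(1,0)$ dissatisfied by $\frac12$. On the other hand, $\md_G(\frac34,\frac14)\le\frac5{16}$ and $\md_G(1,0)\le\sqrt{2(1-\theta)}$.
\end{remark}

\section{Computing Sketches}\label{sec:reg}
For a probability vector $\mu$ on $V$, write $\|u\|_\mu=\sum_i\mu_i|u_i|$. Given a partition $(V_1,\dots,V_K)$ and a labelling $\lambda:V\to[r]$, put $V_{ka}=V_k\cap\lambda^{-1}(a)$. For $v\in[0,1]^K$, let $\hat v\in[0,1]^V$ equal $v_k$ on $V_k$. For $z\in[0,1]^{K\times r}$, let $\hat z$ equal $z_{ka}$ on $V_{ka}$.

\begin{theorem}[Regularity]\label{thm:reg}
For all $\gamma>0$ and $r\ge1$ there are an integer $T$, a finite set $\cal L$ of sketches, and a randomized polynomial-time algorithm with the following property.

The input is a probability vector $\mu$ with all $\mu_i\ge1/(2n)$, and a continuum game $h$ on $[0,1]^V$ with $|h(u)-h(v)|\le\|u-v\|_\mu$ that can be evaluated to any inverse-polynomial accuracy. The output consists of partitions ${\cal P}_1,\dots,{\cal P}_T$ of $V$ and sketches $\Phi_1,\dots,\Phi_T\in\cal L$, where $\Phi_\ell$ has one type for each part of ${\cal P}_\ell$.

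With high probability the following holds. For every labelling $\lambda:V\to[r]$, all but $\gamma T$ levels $\ell$ are \emph{good}, meaning that $\Phi_\ell$ has a completion $(G,w)$ with
\begin{align}
|G(z)-h(\hat z)|&\le\gamma\quad\text{for all }z\in[0,1]^{K\times r},\label{eq:r1}\\
\textstyle\sum_{k,a}|\mu(V_{ka})-w_{ka}\mu(V_k)|&\le\gamma,\label{eq:r2}\\
\textstyle\sum_{k,a}\bigl||V_{ka}|/n-w_{ka}\nu_k\bigr|&\le\gamma.\label{eq:r3}
\end{align}
\end{theorem}

\begin{proof}
It suffices to prove \eqref{eq:r1}--\eqref{eq:r3} for small $\gamma$ and up to an absolute constant factor. We may assume that $h$ is smooth. Indeed, we can shrink the cube slightly, convolve at a scale far below the accuracy used by the algorithm, and subtract the value at $0$.

\textbf{Step 1: smoothing along the types.}
Let $\cal P$ have $K$ parts. Let $t\in(0,1)^K$ have independent coordinates with a fixed smooth, compactly supported density. Define
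\[
h_{\cal P}(u)=\E\,h\bigl((1-\gamma)u+\gamma\hat t\,\bigr),\qquad
\varphi(v)=h_{\cal P}(\hat v),\qquad
\pi_i(v)=\partial_ih_{\cal P}(\hat v)/\mu_i .
\]
The function $h_{\cal P}$ is nondecreasing and DR-submodular, and $|h_{\cal P}-h|\le\gamma$. We call $\pi_i:[0,1]^K\to[0,1]$ the \emph{profile} of player $i$.

A derivative in a direction that is constant on each part can be moved onto the density of $t$. Since $0\le h\le1$ and $0\le\partial_ih\le\mu_i$, there is a constant $B=B(K,\gamma)\ge1$ that bounds all partial derivatives of $\varphi$ up to order three and satisfies
\begin{equation}\label{eq:hess}
\sum_j|\partial_i\partial_jh_{\cal P}(u)|=-\partial_{\one}\partial_ih_{\cal P}(u)\le B\mu_i\qquad\text{for all }i,u.
\end{equation}
In particular, the profiles are $B$-Lipschitz in the maximum norm.

Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\rho(z)$ be the Euclidean distance from $z$ to the diagonal. There is an absolute constant $C_0\ge1$ such that, for all $\rho_0>0$ and $\Lambda\ge1$, the function $\chi=\psi(\ln(\rho/\rho_0)/\Lambda)$ satisfies
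\begin{equation}\label{eq:cut}
\|\nabla\chi\|\le\frac{C_0}{\Lambda\rho},\qquad\|\nabla^2\chi\|\le\frac{C_0}{\Lambda\rho^2}.
\end{equation}
Choose
\[
\zeta=\frac{\gamma^3}{2r^2K^2},\qquad \Lambda=\frac{11BC_0}{\zeta},\qquad \rho_1=\sqrt{\frac{\gamma}{3B}},\qquad \rho_0=\rho_1e^{-\Lambda}.
\]
Then $\chi=0$ for $\rho\le\rho_0$ and $\chi=1$ for $\rho\ge\rho_1$. These constants depend only on $K$, $\gamma$ and $r$.

\textbf{Step 2: the algorithm.}
Let $T=\lceil r/\gamma^3\rceil$. The partition ${\cal P}_1$ groups the players by the number $1/(n\mu_i)\in(0,2]$, rounded down to a multiple of $\gamma$. Given ${\cal P}={\cal P}_\ell$, the algorithm does two things.

First, it refines $\cal P$ to a partition ${\cal P}_{\ell+1}$ in which any two players of the same part satisfy $\|\pi_i-\pi_j\|_\infty\le\rho_0$. To do so, it estimates all profiles on a sufficiently fine constant-size grid, rounds the estimates, and groups players with equal results. By \eqref{eq:hess}, finite differences with a constant step are accurate enough. They require values of $h_{\cal P}$ to accuracy proportional to $1/n$, which we obtain by sampling. The number of parts of ${\cal P}_{\ell+1}$ is bounded in terms of $K$, $\gamma$ and $r$. By induction, all partitions have a number of parts bounded in terms of $\gamma$ and $r$.

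Second, it chooses a sketch. Let ${\cal F}_K$ be the set of $C^3$ functions on $[0,1]^K$ that vanish at $0$ and whose partial derivatives of orders one to three are bounded by $B$. By the Arzel\`a--Ascoli theorem, ${\cal F}_K$ is precompact in $C^2$. Hence there are a finite grid and a precision such that two members that agree to this precision on the grid are within $\zeta$ of each other, as are their first and second partial derivatives.

The algorithm estimates $\varphi-\varphi(0)$ on this grid and rounds the estimates. For each of the finitely many outcomes we fix in advance a member $\varphi'\in{\cal F}_K$ consistent with it, if there is one. Put
\[
\Phi_\ell=\varphi'+\Psi,\qquad\text{where}\quad\Psi(v)=\gamma\bigl(2m-\tfrac12m^2\bigr),\quad m=\tfrac1K\textstyle\sum_kv_k .
\]
The sizes $\nu$ are positive rationals with bounded denominators, within $\gamma$ of $(|V_k|/n)_k$ in $\ell_1$. The derivatives of $\Psi$ outweigh the error $\zeta$, so $\Phi_\ell$ is a sketch. Only finitely many sketches can arise, and they form $\cal L$. From now on we assume that all estimates are accurate.

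\textbf{Step 3: most levels reveal little about the labels.}
Fix $\lambda$. For $P\subseteq V$, let $d_P$ be the distribution of $\lambda(i)$ when $i$ is drawn from $\mu$ conditioned on $P$. Draw $i$ from $\mu$ and put $M_\ell=d_P$, where $P$ is the part of ${\cal P}_\ell$ containing $i$. This is a martingale with values in the probability simplex, so
\[
\sum_{\ell=1}^T\E\|M_{\ell+1}-M_\ell\|_2^2\le1 .
\]
At all but $\gamma T$ levels the summand is at most $\gamma^2/r$, and then $\E\|M_{\ell+1}-M_\ell\|_1\le\gamma$. Fix such a level and write ${\cal P}={\cal P}_\ell=(V_1,\dots,V_K)$.

Choose dyadic probability vectors $w_k$ with entries at least $\gamma/r$ and $\|w_k-d_{V_k}\|_1\le5\gamma$. This gives \eqref{eq:r2}. It also gives \eqref{eq:r3}, because $1/(n\mu_i)$ is at most $2$ and varies by at most $\gamma$ on each $V_k$.

We now change the labels slightly, so that ${\cal P}_{\ell+1}$ reveals nothing more about them than $\cal P$ does. For each part $P\subseteq V_k$ of ${\cal P}_{\ell+1}$, take an optimal coupling of $d_P$ and $w_k$. For $i\in P$, let $q_i$ be the law of the second label given that the first is $\lambda(i)$. Then
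\begin{equation}\label{eq:q}
\sum_{i\in P}\mu_i(q_i-w_k)=0\quad\text{for every such }P,\qquad
\sum_{i\in V}\mu_i(1-q_{i\lambda(i)})\le3\gamma .
\end{equation}
Define $(Qz)_i=\sum_aq_{ia}z_{ka}$ for $i\in V_k$, and
\[
G_0(z)=h_{\cal P}(Qz),\qquad\bar G(z)=\varphi(\bar z),\qquad\Delta=G_0-\bar G .
\]
Both $G_0$ and $\bar G$ are nondecreasing and DR-submodular. By \eqref{eq:q}, $|G_0(z)-h(\hat z)|\le4\gamma$.

\textbf{Step 4: hiding the labels.}
At a diagonal point $z_{ka}=v_k$ we have $\Delta=0$ and
\[
\partial_{ka}\Delta=\sum_{i\in V_k}\mu_i(q_{ia}-w_{ka})\pi_i(v).
\]
By \eqref{eq:q}, we may subtract a constant from $\pi_i(v)$ on each part of ${\cal P}_{\ell+1}$. The profiles vary by at most $\rho_0$ on such a part, so $\|\nabla\Delta\|\le2\rho_0$ on the diagonal.

Each of $G_0$ and $\bar G$ is $h_{\cal P}$ composed with a stochastic matrix. Thus \eqref{eq:hess} gives $\|\nabla^2\Delta\|\le2B$ everywhere. Expanding around the nearest diagonal point, we obtain
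\begin{equation}\label{eq:delta}
\|\nabla\Delta\|\le2\rho_0+2B\rho,\qquad|\Delta|\le2\rho_0\rho+B\rho^2 .
\end{equation}

Consider $G_1=\bar G+\chi\Delta$. It differs from $G_0$ only where $\rho\le\rho_1$, and there by at most $3B\rho_1^2=\gamma$. Its derivatives are
\begin{align*}
\nabla G_1&=(1-\chi)\nabla\bar G+\chi\nabla G_0+\Delta\nabla\chi,\\
\nabla^2G_1&=(1-\chi)\nabla^2\bar G+\chi\nabla^2G_0+\nabla\chi\nabla\Delta^{\top}+\nabla\Delta\nabla\chi^{\top}+\Delta\nabla^2\chi .
\end{align*}
The derivatives of $\chi$ vanish unless $\rho_0\le\rho\le\rho_1$. In that range, \eqref{eq:delta} gives $\|\nabla\Delta\|\le4B\rho$ and $|\Delta|\le3B\rho^2$. By \eqref{eq:cut}, the first partial derivatives of $G_1$ are at least $-3BC_0/\Lambda\ge-\zeta$, and the second are at most $11BC_0/\Lambda=\zeta$.

Finally, put
\[
G(z)=\Phi_\ell(\bar z)+\chi(z)\Delta(z)=G_1(z)+(\varphi'-\varphi)(\bar z)+\Psi(\bar z).
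\]
The middle term on the right has first and second partial derivatives of absolute value at most $\zeta$. Since $w_{ka}\ge\gamma/r$, the last term has first partial derivatives at least $2\zeta$ and second partial derivatives at most $-2\zeta$. Hence $G$ is nondecreasing and DR-submodular. It equals $\Phi_\ell(\bar z)$ when $\rho\le\rho_0$, so $(G,w)$ is a completion of $\Phi_\ell$. The bounds $|\varphi'-\varphi|\le\varphi(0)+\zeta\le2\gamma$ and $|\Psi|\le2\gamma$ give \eqref{eq:r1}.
\end{proof}

\section{Computing Least-Core Allocations}\label{sec:alloc}
\subsection{Hardness of ALLOCATION}\label{sec:hard}
A sketch $\Phi$ and a completion $(G,w)$ define two games on $N$ players, for any $N$ that makes all $\nu_kw_{ka}N$ integers. Split the players into types $V_k$ of size $\nu_kN$, and each type into cells $V_{ka}$ of size $\nu_kw_{ka}N$. Put $z_{ka}(S)=|S\cap V_{ka}|/|V_{ka}|$, so that $\bar z_k(S)=|S\cap V_k|/|V_k|$.

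The \emph{blind game} is $\sigma_0(S)=\Phi(\bar z(S))$, and the \emph{planted game} is $\sigma_G(S)=G(z(S))$. Both are monotone, submodular and $O(1/N)$-small, with a constant depending on $G$. Call $S$ \emph{$\rho$-balanced} if $|z_{ka}(S)-\bar z_k(S)|\le\rho$ for all $k,a$. For a small constant $\rho$, the two games agree on all $\rho$-balanced sets. Moreover,
\begin{equation}\label{eq:blow}
L(\sigma_0)\le L(\Phi),\qquad L(G)-o(1)\le L(\sigma_G)\le L(G).
\end{equation}
For the upper bounds, divide the payment of each type or cell equally among its members. For the lower bound, convexity shows that $\sigma_G$ has an optimal allocation that is constant on cells, and every successful point can be rounded up to a successful coalition.

Now let $1\le\alpha<\alpha^*$. By Definition~\ref{def:gap}, there is a sketch $\Phi$ each of whose allocations fails for some completion. The allocations form a compact set, and failure is an open condition. So there are finitely many completions $(G_j,w^j)$, $j\in[m]$, and a constant $c>0$ such that
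\begin{equation}\label{eq:family}
\max_{j\in[m]}\bigl(\md_{G_j}(y^{w^j})-\alpha L(G_j)\bigr)\ge c\qquad\text{for every allocation $y$ of $\Phi$.}
\end{equation}

\begin{theorem}\label{thm:query}
Let $1\le\alpha<\alpha^*$ and $\delta>0$. Every randomized algorithm that solves ALLOCATION with ratio $\alpha$ on $\delta$-small games makes $2^{\Omega(n)}$ value queries in the worst case, for infinitely many $n$.
\end{theorem}

\begin{proof}
Let $x$ be the output on the blind game, and put $y_k=\E\,x(V_k)$. Choose a completion $(G,w)$ for $y$ from \eqref{eq:family}, and a point $z$ attaining $\md_G(y^w)$. Choose the cells uniformly at random within the types.

By Hoeffding's inequality for sampling without replacement, a fixed set is $\rho$-balanced except with probability $e^{-\Omega(N)}$. Suppose that the algorithm makes at most $e^{c'N}$ queries, for a small enough $c'>0$. Then, run with the same random bits, it gives the same output on the planted game with probability $1-o(1)$.

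Let $S$ consist of $\lceil z_{ka}|V_{ka}|\rceil$ random members of each cell. This coalition is successful, and its profit and scale are within $o(1)$ of those of $z$. It is independent of $x$, and it contains each member of $V_k$ with probability $\bar z_k+o(1)$. Hence $\E\,x(S)=y^w\cdot z+o(1)$. Since allocations are bounded, the output on the planted game has expected $\md_{\sigma_G}$ at least $\alpha L(G)+c-o(1)$. By \eqref{eq:blow}, this exceeds $\alpha L(\sigma_G)$ for large $N$.
\end{proof}

\begin{theorem}\label{thm:circuit}
Let $1\le\alpha<\alpha^*$ and $\delta>0$. Suppose that $\sigma$ is given by a Boolean circuit that is promised to compute a $\delta$-small game. Unless NP=RP, no randomized polynomial-time algorithm solves ALLOCATION with ratio $\alpha$.
\end{theorem}

The proof is in Appendix~\ref{app:alloc}. As in \cite{DV}, the cells are encoded by the satisfying assignment of a formula. Here the assignment also selects which of the $m$ completions is planted.

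\subsection{Approximating the Least Core}
\begin{theorem}\label{thm:main}
The constant $\alpha^*$ is finite. For every sufficiently small $\eps>0$, there is a randomized polynomial-time value-oracle algorithm that solves ALLOCATION with ratio $\alpha^*+O(\eps)$ on all $\eps^3$-small games. In variant (C), and hence in variant (A) with $\theta=0$, smallness is not required.
\end{theorem}

We prepare the proof with three lemmas. The first gives a crude approximation, the second brings the game into the form required by Theorem~\ref{thm:reg}, and the third bounds the least-core value of a completion.

Let $x^0_i=\sigma(\{1,\dots,i\})-\sigma(\{1,\dots,i-1\})$, and put $g(S)=\sigma(S)-x^0(S)$. Then $x^0$ is an allocation, and $g$ is nonnegative and submodular.

\begin{lemma}\label{lem:crude}
If $\sigma$ is $\eps^3$-small, then $\max g=\Theta(L(\sigma))$ and $\md_\sigma(x^0)=O(L(\sigma))$.
\end{lemma}

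\begin{proof}
Clearly $L(\sigma)\le\md_\sigma(x^0)=O(\max g)$. Conversely, let $x^*$ be optimal and put $e=\sigma-x^*$. Since $x^0\le\sigma$ on all coalitions,
\[
g(S)=e(S)+(x^0-x^*)(V\setminus S)\le e(S)+e(V\setminus S).
\]
This is the factor $2$ of \cite{SU}. By Lemmas~\ref{lem:basic}(a) and~\ref{lem:multi}, $\max e=O(L(\sigma))$.
\end{proof}

Thus $n$ queries achieve a constant ratio, and Theorem~\ref{thm:query} implies $\alpha^*=O(1)$.

The deterministic algorithm of \cite{BFNS} finds, for any nonnegative submodular function, a set with at least one third of the maximum value. We apply it to $g$. If the value found is $0$, then $x^0$ is in the core. Otherwise we rescale $\sigma$ so that
\begin{equation}\label{eq:norm}
1\le\max g\le3,\qquad\text{and hence}\qquad L(\sigma)=\Theta(1).
\end{equation}

\begin{lemma}\label{lem:lip}
Let $\sigma$ be $\eps^3$-small and satisfy \eqref{eq:norm}. In randomized polynomial time one can compute a vector $b\ge0$ with $b(V)=O(n/\eps^2)$, a number $Z$, and a probability vector $\mu$ with all $\mu_i\ge1/(2n)$. With high probability $Z=O(\eps^{-2})$, and there is a continuum game $H$ on $[0,1]^V$, which can be evaluated to any inverse-polynomial accuracy, such that:
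\begin{enumerate}
\item[(a)] $H(\one)=b(V)\ge1$ and $|H(u)-H(v)|\le Z\|u-v\|_\mu$;
\item[(b)] $\md_\sigma(x-b+x^0)\le(1+O(\eps))\,\md_H(x)$ for every allocation $x$ of $H$;
\item[(c)] $L(H)=(1\pm O(\eps))L(\sigma)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:alloc}. We apply Theorem~\ref{thm:reg} to $h=H/Z$ with $\gamma=\eps^6$. Note that $\Omega(\eps^2)\le h(\one)\le1$ and $1/n\le2\mu_i$. So at a good level, \eqref{eq:r1} and \eqref{eq:r3} give
\begin{equation}\label{eq:close}
\|\hat z-u\|_\mu=O(\eps^3)\quad\Longrightarrow\quad|G(z)-h(u)|=O(\eps^3)\ \text{ and }\ |s(z)-s(u)|=O(\eps).
\end{equation}

\begin{lemma}\label{lem:merge}
At a good level, $L(G)\le(1+O(\eps))L(h)+O(\gamma)$.
\end{lemma}

\begin{proof}
Let $x^*$ be optimal for $h$, and put $\xi_{ka}=x^*(V_{ka})\,G(\one)/h(\one)$. This is an allocation of $G$. By \eqref{eq:r1}, every $z$ satisfies
\[
G(z)-\xi\cdot z\le h(\hat z)-x^*\cdot\hat z+2\gamma .
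\]
For successful $z$, use \eqref{eq:close} and apply Lemma~\ref{lem:basic}(b) to $h$ with $u=\hat z$ and $t=s(z)$.
\end{proof}

For each $\Phi\in\cal L$, Definition~\ref{def:gap} provides an allocation $y$ with $\md_G(y^w)\le(\alpha^*+\eps)L(G)$ for all completions. The table of the algorithm stores a rational probability vector $\tilde y$ within $\gamma$ of $y/\Phi(\one)$ in $\ell_1$. The table is finite and does not depend on the input.

\begin{algorithm}[h]
\caption{Approximating the least core}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $x^0$. Return it if $g\equiv0$; otherwise rescale to obtain \eqref{eq:norm}.
\STATE Compute $b$, $Z$ and $\mu$ by Lemma~\ref{lem:lip}, and put $h=H/Z$.
\STATE Apply Theorem~\ref{thm:reg} to $h$ with $\gamma=\eps^6$ and $r=\lfloor1/\gamma\rfloor+1$.
\FOR{$\ell=1$ to $T$}
\STATE Look up $\tilde y$ for $\Phi_\ell$.
\STATE Set $x^\ell_i=h(\one)\,\tilde y_k\,\mu_i/\mu(V_k)$ for each part $V_k$ of ${\cal P}_\ell$ and each $i\in V_k$.
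\ENDFOR
\STATE Put $\bar x=\frac1T\sum_\ell x^\ell$.
\STATE Make $Z\bar x-b+x^0$ nonnegative by Lemma~\ref{lem:basic}(c), undo the rescaling, and return it.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume first that all estimates in Algorithm~\ref{alg} are accurate. Let $u$ be a successful point attaining $\md_h(\bar x)$. Label each player $i$ by $u_i$ rounded down to a multiple of $\gamma$. This labelling depends on the output, which is allowed because Theorem~\ref{thm:reg} holds for all labellings simultaneously.

Consider a good level $\ell$, with completion $(G,w)$ and the allocation $y$ chosen for $\Phi_\ell$. Call type $k$ \emph{heavy} if $y_k>\mu(V_k)/\sqrt\gamma$. Since $\sum_ky_k=G(\one)\le2$, the heavy types have total $\mu$-mass at most $2\sqrt\gamma$.

Put $z_{ka}=0$ for heavy types, and let $z_{ka}$ be the numerical value of label $a$ for the other types. Then $\hat z\le u$ and $\|\hat z-u\|_\mu=O(\eps^3)$. By \eqref{eq:r2},
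\[
y^w\cdot z\le\sum_{k,a}\frac{y_k}{\mu(V_k)}\,\mu(V_{ka})z_{ka}+\sqrt\gamma\le x^\ell\cdot u+O(\eps^3).
\]
We now use \eqref{eq:close}, then Lemma~\ref{lem:basic}(b) for $G$, and then the choice of $y$ together with Lemma~\ref{lem:merge}:
\begin{align*}
p(s(u))\bigl(h(u)-x^\ell\cdot u\bigr)
&\le p(s(u))\bigl(G(z)-y^w\cdot z\bigr)+O(\eps^3)\\
&\le(1+O(\eps))\,\md_G(y^w)+O(\eps^3)\\
&\le(\alpha^*+O(\eps))L(h)+O(\eps^3).
\end{align*}
The remaining levels form at most a $\gamma$ fraction, and there the left side is $O(1)$. Averaging over $\ell$ and multiplying by $Z$ gives
\[
\md_H(Z\bar x)\le(\alpha^*+O(\eps))L(H)+O(\eps).
\]
By Lemma~\ref{lem:lip} and \eqref{eq:norm}, the output has ratio $\alpha^*+O(\eps)$.

If some estimate is inaccurate, we use an arbitrary $\tilde y$ whenever a look-up fails. The output still has $\md_\sigma=O(n/\eps^2)$, since $\|Z\bar x-b\|_1\le2b(V)$. Polynomially many samples make the probability of this event at most $\eps^3/n$, so it adds $O(\eps)$ to the expected ratio.

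In variant (C), a game that is not $\eps^3$-small has fewer than $\eps^{-3}$ players, and we solve its linear program exactly.
\end{proof}

\section{Computing the Least-Core Value}
\begin{theorem}\label{thm:value}
The constant $\beta^*$ is finite, and the following hold.
\begin{enumerate}
\item[(a)] Let $1\le\beta<\beta^*$ and $\delta>0$. VALUE with ratio $\beta$ on $\delta$-small games requires $2^{\Omega(n)}$ queries for infinitely many $n$. Unless NP=RP, it cannot be solved in randomized polynomial time from a circuit.
\item[(b)] For every sufficiently small $\eps>0$, there is a randomized polynomial-time value-oracle algorithm that solves VALUE with ratio $\beta^*+O(\eps)$ on all $\eps^3$-small games, and on all games in variant (C).
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose a sketch and a completion with $L(G)>\beta L(\Phi)$. By \eqref{eq:blow}, an algorithm with ratio $\beta$ distinguishes the blind game from the planted game for large $N$. The proof of Theorem~\ref{thm:query} shows that this takes exponentially many queries. The statement for circuits is proved together with Theorem~\ref{thm:circuit} in Appendix~\ref{app:alloc}.

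Lemma~\ref{lem:crude} and \cite{BFNS} give a constant ratio with polynomially many queries. Hence $\beta^*=O(1)$.

(b) Define $h$ and $\gamma$ as before. We construct a labelling that certifies a lower bound on $L(h)$. By the minimax theorem, there is a random successful point $u$ such that
\[
L(h)=\E\bigl[p(s(u))h(u)\bigr]-\kappa\,h(\one),\qquad\text{where }\kappa=\max_i\E\bigl[p(s(u))u_i\bigr].
\]
Take $J=O(\gamma^{-3})$ independent copies $u^1,\dots,u^J$, and put $p_j=p(s(u^j))$. By the inequalities of Chebyshev and Markov, some outcome has both of the following properties:
\begin{itemize}
\item $\frac1J\sum_jp_jh(u^j)\ge\E[p(s(u))h(u)]-\gamma$;
\item the players with $\frac1J\sum_jp_ju^j_i>\kappa+\gamma$ have $\mu$-mass at most $\gamma$.
\end{itemize}
Set the coordinates of these players to zero in every $u^j$, and round all other coordinates down to multiples of $\gamma$. Label each player by the resulting vector of $J$ numbers. There are at most $r=(\lfloor1/\gamma\rfloor+1)^J$ labels, and we run Theorem~\ref{thm:reg} with this $r$.

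At a good level, let $z^j_{ka}$ be the $j$th entry of label $a$, or zero if that label is unused. Then $\|\hat z^j-u^j\|_\mu\le2\gamma$, and $\frac1J\sum_jp_jz^j_{ka}\le\kappa+\gamma$ for all $k,a$. So every allocation $\xi$ of $G$ satisfies
\[
\frac1J\sum_jp_j\bigl(G(z^j)-\xi\cdot z^j\bigr)\ge L(h)-O(\gamma).
\]
By \eqref{eq:close} and Lemma~\ref{lem:basic}(b), $L(G)\ge(1-O(\eps))L(h)-O(\gamma)$. Together with Lemmas~\ref{lem:lip} and~\ref{lem:merge}, this gives $Z\,L(G)=(1\pm O(\eps))L(\sigma)$.

We also have $L(\Phi_\ell)\le L(G)\le\beta^*L(\Phi_\ell)$, and more than half of the levels are good. The table now stores $L(\Phi)$ to accuracy $\gamma$ for each $\Phi\in\cal L$. The algorithm returns the median of the numbers $Z\,L(\Phi_\ell)$, multiplied by a suitable factor $1-O(\eps)$. Games with few players in variant (C) are again solved exactly.
\end{proof}

\section{Conclusion and future work}
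For every fixed $\theta<1$, in the limit of small players, polynomial time approximates the least core of a truncated submodular game as well as any subexponential number of queries. Unless NP=RP, access to a circuit does not help either.

It would be interesting to find $\alpha^*$ and $\beta^*$ explicitly as functions of $\theta$, together with practical rules that attain them. Large players under a profit threshold are not covered, because the success of a coalition is then no longer stable under perturbation. Finally, our hard instances are general submodular games, so influence games given by an explicit graph may admit better ratios.

\appendix
\section{Appendix of Section \ref{sec:model}}\label{app:model}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The function $e$ is concave along nonnegative directions and vanishes at $0$ and $\one$. The case $c=1$ is trivial. Otherwise, put $v=c'u/(1-c)$. Then
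\[
e(c\one+(1-c)v)\ge(1-c)e(v)\ge c'e(u).
\]
Concavity also gives $s(c\one+(1-c)u)\ge c+(1-c)s(u)$. So $\theta\one+(1-\theta)u$ is successful. Since $p\ge1$ on $[0,1]$, we get $(1-\theta)e(u)\le\md_H(x)$.

(b) The claim is immediate if $e(u)\le0$ or $s(u)\ge\theta$. Otherwise, there is $c\le\eps/(1-\theta)$ such that $u'=c\one+(1-c)u$ has scale exactly $\theta$. Then $e(u')\ge(1-c)e(u)$ and $p(t)\le p(\theta)$.

(c) Let $x'$ be the new vector, and let $\tau$ be the total absolute value of the negative entries of $x$. Given a successful $u$, obtain $u'$ by raising to $1$ the coordinates in which $x$ is negative. Then $u'$ is successful, $H(u')\ge H(u)$, and
\[
x'\cdot u\ge x^+\cdot u-\tau=x\cdot u'.
\]
This proves the claim in (A) and (C). In (R), it gives $x'\cdot u/H(u)\ge x\cdot u'/H(u')$, because $x'\cdot u\ge0$. The same argument applies to coalitions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:multi}]
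The first inequality is clear. For the second, let $u$ attain $\md_F(x)$, and put $e(u)=F(u)-x\cdot u\ge0$. Move $u$ towards $\one$, if necessary, until its scale is at least $\theta+\eps$. The resulting point $u'$ satisfies $|s(u')-s(u)|\le\eps$ and $e(u')\ge(1-O(\eps))e(u)$.

Sample $R$ independently with marginals $u'$. Each difference $s(R)-s(R\setminus\{i\})$ lies in $[0,\eps^3]$, and by submodularity their sum is at most $1$. The Efron--Stein inequality gives
\[
\mathrm{Var}\,s(R)\le\E\sum_i\bigl(s(R)-s(R\setminus\{i\})\bigr)^2\le\eps^3 .
\]
So $|s(R)-s(u')|\le\eps$ with probability at least $1-\eps$. In that event $R$ is successful and $p(s(u))e(R)\le(1+O(\eps))\,\md_\sigma(x)$. In all cases $e(R)=O(\md_F(x))$, by Lemma~\ref{lem:basic}(a). Taking expectations,
\[
(1-O(\eps))\,\md_F(x)\le(1+O(\eps))\,\md_\sigma(x)+O(\eps)\,\md_F(x).\qedhere
\]
\end{proof}

\section{Appendix of Section \ref{sec:alloc}}\label{app:alloc}
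\begin{proof}[Proof of Theorem~\ref{thm:circuit} and of the circuit part of Theorem~\ref{thm:value}]
We use two known results.
\begin{itemize}
\item If a randomized polynomial-time algorithm distinguishes unsatisfiable formulas from formulas with exactly one satisfying assignment, then NP=RP \cite{VV}.
\item For every prime power $D$ and every $\rho>0$, there is a polynomial-time encodable code $C$ over $\mathbb F_D$, of polynomial length, with the following property. All messages whose codewords agree with a given word in at least a $(1+\rho)/D$ fraction of the positions can be listed in deterministic polynomial time \cite{GS}.
\end{itemize}
For ALLOCATION we start from the family \eqref{eq:family}, and repeat a member if necessary so that $m\ge2$. For VALUE we start from a single completion with $L(G)>\beta L(\Phi)$. In this proof, constants may depend on the family.

\textbf{Making the functions computable.}
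Write $G_j(z)=\Phi(\bar z)+\Delta_j(z)$, where $\Delta_j$ vanishes near the diagonal. Take a rational, piecewise polynomial $C^2$ cutoff that vanishes near the diagonal and equals $1$ on the support of $\Delta_j$.

Approximate $\Phi$ in $C^2$ by a rational polynomial vanishing at $0$, and $\Delta_j$ by the cutoff times a rational polynomial. Adding to $\Phi$ a small multiple of the quadratic $\Psi$ from Section~\ref{sec:reg} restores the signs of all derivatives. By Lemma~\ref{lem:basic}(b), the functions $\md$ and $L$ change arbitrarily little, once allocations are rescaled. So we may assume, with a smaller $c$, that all functions can be evaluated exactly at rational points in polynomial time.

\textbf{The circuit.}
Let $D$ be a power of two such that all $Dw^j_{ka}$ are integers. Fix maps $\iota_{jk}$ from $\mathbb F_D$ to the labels of $G_j$, under which label $a$ has $Dw^j_{ka}$ preimages. Fix positive integers $n_k$ proportional to $\nu_k$. Let $M$ be a large constant. Let $\rho\le M^{-2}$ be small enough that all the planted games agree with the blind game on $\rho$-balanced sets.

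Given a formula, padded to be large, let $n_0$ be the length of the codewords of its assignments. The players are the tuples $(k,l,i,d)$ with $l\in[n_k]$, $i\in[n_0]$ and $d\in\mathbb F_D$. Let $N$ be their number. An assignment $\tau$ and an index $j$ define cells of the required sizes, by giving player $(k,l,i,d)$ the label $\iota_{jk}(d+C(\tau)_i)$.

For any set $S$, we can compute in polynomial time a list containing every $\tau$ for which $S$ fails to be $\rho$-balanced under some $j$. To see this, fix $j,k,a$. For $o\in\mathbb F_D$, consider the players $(k,l,i,d)$ with $\iota_{jk}(d+o)=a$, for a given $i$. Let $\psi_i(o)$ be the fraction of them that lie in $S$, minus the mean of this fraction over $o$. Then $|\psi_i|\le1$ and
\[
z_{ka}(S)-\bar z_k(S)=\frac1{n_0}\sum_i\psi_i(C(\tau)_i).
\]
Suppose that this exceeds $\rho$ in absolute value. For one choice of sign, a word whose $i$th symbol has distribution $(1\pm\psi_i)/D$ has expected agreement above $(1+\rho)/D$ with $C(\tau)$. Draw all symbols from one common uniform variable by inverting their distribution functions. Only $O(n_0D)$ words can occur, and we list-decode all of them.

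Let a \emph{selector} be a polynomial-time map $j(\cdot)$ from assignments to $[m]$. On input $S$, the circuit computes the list above. If the list contains a satisfying assignment $\tau$, the circuit returns $G_{j(\tau)}(z(S))$, using the cells defined by $\tau$ and $j(\tau)$. Otherwise it returns $\sigma_0(S)$.

For an unsatisfiable formula, this circuit computes the blind game. For a formula with a unique satisfying assignment $\tau$, it computes the planted game of $G_{j(\tau)}$. By \eqref{eq:blow}, this proves the claim for VALUE.

\textbf{Using an allocation.}
Suppose that $\tau$ is unique, and write $(G,w)$ for the selected completion. Average the outputs of $N$ independent runs of an algorithm with ratio $\alpha$. By convexity and Hoeffding's inequality, the average $x$ satisfies $\md_{\sigma_G}(x)\le\alpha L(G)+c/4$, except with exponentially small probability. Put $y_k=x(V_k)$.

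Let $E$ be the set of players who receive more than $M/N$, so that $|E|=O(N/M)$. For $t\ge0$, let $S_t$ be the set of players outside $E$ who receive more than $t$. There are at most $N+1$ such sets. If one of them is not $\rho$-balanced, its list reveals $\tau$. Otherwise, integrating over $t\in[0,M/N]$ gives
\[
x(V_{ka}\setminus E)\le w_{ka}y_k+M\rho\,|V_{ka}|/N .
\]
Given a successful point $z$ of $G$, let $u$ equal $\hat z$ outside $E$ and $0$ on $E$. Then $x\cdot u\le y^w\cdot z+1/M$. In the multilinear extension of $\sigma_G$, the profit and scale of $u$ are within $O(1/M)+o(1)$ of those of $z$. For large $M$ and $N$, Lemmas~\ref{lem:basic}(b) and~\ref{lem:multi} therefore give
\[
\md_G(y^w)\le\md_{\sigma_G}(x)+c/4\le\alpha L(G)+c/2 .
\]
By \eqref{eq:family} and uniform continuity, a finite table indexed by a rounding of $y$ provides an index $j'$ whose term in \eqref{eq:family} is at least $3c/4$. Thus $j'\ne j(\tau)$. In summary, for any selector we either find $\tau$ or exclude one value of $j(\tau)$.

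\textbf{Finding the assignment.}
We finish with the pruning argument known from approximable sets \cite{BKS}. Maintain fewer than $m$ strings of equal length, one of which is a prefix of $\tau$. Extend each string by one bit in both ways.

While at least $m$ strings remain, pick $m$ of them. Let the selector return the index of the picked string that its input extends, or $1$ if there is none. The excluded index does not belong to a prefix of $\tau$, so we delete that string.

After polynomially many steps we have found $\tau$ with high probability. We run the procedure with a time limit and accept only after verifying a satisfying assignment. Hence NP=RP.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Write $g(u)=F(u)-x^0\cdot u\in[0,3]$, and let $\av(u)$ be the mean of the coordinates of $u$. Put
\[
u^\circ=\eps\one+(1-2\eps)u,\qquad g_1(u)=\frac{g(u^\circ)}{1-2\eps},\qquad
H_1(u)=x^0\cdot u+g_1(u)=\frac{F(u^\circ)-\eps W}{1-2\eps}.
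\]
For an efficient $x$, write $e_x(u)=F(u)-x\cdot u$. Then
\begin{equation}\label{eq:noise}
H_1(u)-x\cdot u=\frac{e_x(u^\circ)}{1-2\eps}.
\end{equation}
The numbers $c_0=g_1(0)$ and $c_1=g_1(\one)$ lie in $[0,4]$.

Let $t\in\{\eps,1-\eps\}$, and let $P$ be the set of players with $\partial_ig(t\one)>0$. By concavity,
\[
0\le g(t\one-\eps\one_P)\le3-\eps\sum_{i\in P}\partial_ig(t\one).
\]
The same argument applies to the negative entries, so $\|\nabla g(t\one)\|_1\le6/\eps$. Each $\partial_ig_1(u)$ lies between $\partial_ig((1-\eps)\one)$ and $\partial_ig(\eps\one)$. By estimating these two numbers to accuracy $1/n$, we obtain a vector $\omega$ with
\[
\omega_i\ge\max_u|\partial_ig_1(u)|+\frac4{\eps n},\qquad\omega(V)=O(1/\eps).
\]
The samples are bounded, so $\omega(V)=O(n/\eps)$ even if the estimates fail. We distinguish two cases.

\textbf{Case 1: $W\le\eps^{-2}$.}
Put $b=x^0$ and
\[
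H(u)=\min\bigl\{W,\ H_1(u)-c_0\,(1-\av(u)/\eps)^+\bigr\}.
\]
This is a continuum game with $H(\one)=W\ge1$. Let $x$ be an allocation. In every variant, the weighted dissatisfaction of a successful point is nondecreasing in its profit when its nonnegative payment is held fixed.

Let $u$ be successful for $H$. Put $t=H_1(u)/W$ in (A) and (R), and $t=\av(u)$ in (C). Since $H\le H_1$, we have $t\ge\theta$, and by \eqref{eq:noise} the weighted dissatisfaction of $u$ is at most $p(t)e_x(u^\circ)/(1-2\eps)$. The scale of $u^\circ$ in $F$ is $t\pm O(\eps)$. Lemma~\ref{lem:basic}(b) gives $\md_H(x)\le(1+O(\eps))\,\md_F(x)$.

Conversely, let $v$ attain $\md_F(x)$, and put $u=\eps\one+(1-\eps)v$. By \eqref{eq:noise} and Lemma~\ref{lem:basic}(a),
\[
H_1(u)\ge x\cdot u+(1-\eps)e_x(v)=\eps W+(1-\eps)F(v).
\]
The right side is at most $W$, and $\av(u)\ge\eps$, so $H(u)$ obeys the same bound. Hence $u$ is successful, and
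\[
\md_H(x)\ge p\bigl(\eps+(1-\eps)s(v)\bigr)(1-\eps)e_x(v)\ge(1-O(\eps))\,\md_F(x).
\]

\textbf{Case 2: $W>\eps^{-2}$.}
Here the game is nearly additive, and we shrink its additive part. Put $b=\eps^{-2}x^0/W+\omega$ and
\[
H(u)=b\cdot u+g_1(u)-c_0\Bigl(1-\frac{\av(u)}{\eps}\Bigr)^+-c_1\Bigl(1-\frac{1-\av(u)}{\eps}\Bigr)^+ .
\]
This function is DR-submodular, and it is nondecreasing because $b\ge\omega$. It satisfies $H(0)=0$ and $H(\one)=b(V)=\eps^{-2}+O(1/\eps)$.

Both $H(u)/H(\one)$ and $F(u)/W$ equal $x^0\cdot u/W\pm O(\eps)$. So in every variant, the scales of $u$ and $u^\circ$ in the two games all agree up to $O(\eps)$.

Let $x$ be efficient for $F$, and put $x'=x-x^0+b$. By \eqref{eq:noise},
\[
H(u)-x'\cdot u\le\frac{e_x(u^\circ)}{1-2\eps},
\]
with equality when $\eps\le\av(u)\le1-\eps$. Taking $u=v^\circ$ and using Lemma~\ref{lem:basic}(a) gives $H(v^\circ)-x'\cdot v^\circ\ge(1-2\eps)e_x(v)$. Lemma~\ref{lem:basic}(b), applied in each of the two games, now yields $\md_H(x')=(1\pm O(\eps))\,\md_F(x)$.

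\textbf{Both cases.}
Statements (b) and (c) follow from the comparisons above, Lemma~\ref{lem:multi} and Lemma~\ref{lem:basic}(c). The slope of $H$ in coordinate $i$ is at most $b_i+\omega_i$. So (a) holds with
\[
Z=2\bigl(b(V)+\omega(V)\bigr)=O(\eps^{-2}),\qquad\mu_i=\frac{b_i+\omega_i}{Z}+\frac1{2n}.
\]
Finally, $H$ can be evaluated by sampling the bounded function $g$.
\end{proof}

\end{document}
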